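# Exact Slater-type conditions for stochastic optimization problems with nonlinear dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave maximization problems with finitely many second order dominance constraints, imposed at all thresholds or on bounded intervals. Three explicit conditions on one feasible outcome guarantee the existence of utility multipliers, which may take the value $-\infty$. Two of them suffice for a zero duality gap and, in finite dimension, for piecewise linear multipliers. On an atomless probability space, the conditions are also necessary for these conclusions to hold in every problem with that outcome. For a constraint at all thresholds they require a benchmark bounded below. We also obtain a multiplier for joint dominance of random vectors, when the benchmark is bounded below and can be dominated with a positive margin.

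**Key words.** Stochastic Programming – Stochastic Dominance – Constraint Qualification – Optimality – Duality

## 1. Introduction

A second order dominance constraint requires that every risk-averse decision maker weakly prefer the outcome of a decision to a given benchmark. The central question of its optimality theory is whether the utility function of one such decision maker can serve as a Lagrange multiplier.

Dentcheva and Ruszczyński introduced these models in [5] and treated nonlinear outcomes in [6]; see [9] for a systematic account. Their multiplier theorem [6, Thm. 2] restricts the thresholds to bounded intervals and assumes the *uniform dominance condition*, which can never hold on the whole line. In [6] the restriction is removed for finite probability spaces. The versions for Lorenz functions in [7] and in the recent paper [10] restrict the range of probability levels instead.

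We consider the problem

$$\max f(z) \tag{1}$$
$$\text{subject to } F_2(G_i(z);\eta)\le F_2(Y_i;\eta)\quad\text{for all }\eta\in I_i,\quad i=1,\dots,m, \tag{2}$$
$$z\in Z, \tag{3}$$

where $F_2(X;\eta)=\mathbb E[(\eta-X)_+]$. The set $Z$ is a convex subset of a real vector space, and $f:Z\to\mathbb R$ is concave. The operators $G_i:Z\to\mathcal L_1(\Omega,\mathcal F,P)$ are concave for the almost sure order, and $Y_i\in\mathcal L_1$. No continuity is assumed. Each $I_i$ is either a compact interval or $\mathbb R$; in the latter case (2) is the relation $G_i(z)\succeq_{(2)}Y_i$. The optimal value is denoted by $v$ and is assumed finite throughout.

Our aim is to find the exact replacement for the uniform dominance condition. It consists of conditions (S1)–(S3) on the outcomes at one feasible point. Together they yield the optimality conditions of [6], with extended-valued multipliers, for the unrelaxed problem. Conditions (S1) and (S2) alone yield a zero duality gap, and piecewise linear multipliers when $Z$ is finite-dimensional. On an atomless space, each of these implications becomes an equivalence if the conclusion is required of all problems with the given feasible outcomes. In particular, if $I_i=\mathbb R$ and $Y_i$ is unbounded below, no condition on a single feasible outcome can guarantee a utility multiplier.

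An individual problem may have a multiplier although the conditions fail. Abstract criteria for a fixed convex system, which involve all its constraint functions, are given in [14]. Ours compare two quantile functions.

Section 2 rewrites the problem in terms of quantiles. Sections 3 and 4 contain the optimality and duality theorems, and Section 5 treats finite-dimensional decisions. Necessity is proved in Section 6. Section 7 extends the existence result to vector outcomes, for benchmarks that are bounded below and dominated with a margin.

## 2. The quantile formulation

Let $Q(X;p)$ be the left-continuous quantile function of $X\in\mathcal L_1$, with $Q(X;0)=\operatorname{ess\,inf}X$ and $Q(X;1)=\operatorname{ess\,sup}X$. The Lorenz function is $F_{-2}(X;p)=\int_0^pQ(X;t)\,dt$. We use the following standard formulas (see [17, 15]):

$$F_{-2}(X;p)=\sup_{\eta\in\mathbb R}\,[p\eta-F_2(X;\eta)],\qquad F_2(X;\eta)=\max_{p\in[0,1]}[p\eta-F_{-2}(X;p)], \tag{4}$$

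$$F_{-2}(X;p)=\min\{\mathbb E[\xi X]:\ 0\le\xi\le1,\ \mathbb E\xi=p\}. \tag{5}$$

The supremum in (4) is attained at $Q(X;p)$ when this number is finite. The minimum in (5) is attained at $\mathbf 1_{\{X<Q(X;p)\}}+c(p)\mathbf 1_{\{X=Q(X;p)\}}$ for a suitable Borel function $c$. This minimizer is jointly measurable in $(p,\omega)$. By (5), $F_{-2}(\cdot\,;p)$ is concave and nondecreasing.

We omit the index $i$ when discussing one constraint. The constraint is called *full* if $I=\mathbb R$, and *truncated* if $I=[\alpha,\beta]$ and $F_2(Y;\alpha)>0$. These are the only cases to consider: if $F_2(Y;\alpha)=0$, the constraint on $[\alpha,\beta]$ is equivalent to the full constraint with benchmark $\min(Y,\beta)$. A full constraint with a constant benchmark can be included in the definition of $Z$, so we assume that there are none.

For a full constraint put

$$a=\operatorname{ess\,inf}Y,\qquad \pi=P[Y=a]<1,\qquad T=(\pi,1].$$

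If $a$ is finite, we subtract it from $Y$ and from $G$. For a truncated constraint put $a=-\infty$ and $T=[0,1]$. Thus **from now on $a\in\{0,-\infty\}$**. Define

$$\mathcal X=\{X\in\mathcal L_1:X\ge a\text{ a.s.}\},\qquad \ell(p)=\sup_{\eta\in I}\,[p\eta-F_2(Y;\eta)].$$

The function $\ell$ is continuous on $[0,1]$. For a full constraint, $\ell=F_{-2}(Y;\cdot)$, and we set $q=Q(Y;\cdot)$. For a truncated one, let $q(p)$ be the point of $I$ nearest to $Q(Y;p)$. In both cases

$$\ell(p)=p\,q(p)-F_2(Y;q(p))\quad\text{whenever } q(p)\text{ is finite.} \tag{6}$$

**Lemma 1.** *For every $X\in\mathcal L_1$,*

$$\inf_{\eta\in I}\,[F_2(Y;\eta)-F_2(X;\eta)]=\min_{p\in[0,1]}[F_{-2}(X;p)-\ell(p)]. \tag{7}$$

*Moreover, $X$ satisfies the dominance constraint if and only if $X\in\mathcal X$ and $F_{-2}(X;p)\ge\ell(p)$ for all $p\in T$.*

*Proof.* Substitute the second formula of (4) for $F_2(X;\eta)$ and interchange the two infima. This gives (7), which for $I=\mathbb R$ appears in [12]. The second assertion follows at once if $a=-\infty$. If $a=0$, the constraint at $\eta=0$ forces $X\ge0$. Every $X\ge0$ satisfies $F_{-2}(X;p)\ge0=\ell(p)$ on $[0,\pi]$, so these levels may be omitted. □

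All feasible points lie in the convex set

$$C=\{z\in Z:\ G_i(z)\in\mathcal X_i,\ i=1,\dots,m\},$$

which plays the part of the induced constraints of [19].

For a full constraint, let $\mathcal U$ be the set of concave, nondecreasing, upper semicontinuous functions $u:[a,\infty)\cap\mathbb R\to\mathbb R\cup\{-\infty\}$ with $u(Y)\in\mathcal L_1$. Such functions are finite on $(a,\infty)$. For a truncated constraint, let $\mathcal U$ consist of the concave nondecreasing functions on $\mathbb R$ that are affine on $(-\infty,\alpha]$ and constant on $[\beta,\infty)$. This is the class of [6], with zero slope and additive constants allowed.

If $u\in\mathcal U$ and $X\in\mathcal X$, then $\mathbb Eu(X)\in[-\infty,\infty)$. If $X$ satisfies the constraint, then

$$\mathbb Eu(X)\ge\mathbb Eu(Y). \tag{8}$$

For Lipschitz $u$ this is the usual utility description of the constraint. In general, $u$ is the decreasing limit of the Lipschitz functions $\sup_s[u(s)-k|t-s|]$, and monotone convergence applies.

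For $u\in\mathcal U_1\times\dots\times\mathcal U_m$ define

$$\Lambda(z,u)=f(z)+\sum_{i=1}^m\mathbb E[u_i(G_i(z))-u_i(Y_i)],\qquad \Phi(u)=\sup_{z\in C}\Lambda(z,u).$$

By (8), $\Phi(u)\ge v$. We call $u$ a *utility multiplier* if $\Phi(u)=v$. If each $u_i$ is extended by $-\infty$ below $a_i$, the supremum may be taken over all of $Z$.

Following [6], we also use the *split problem*: maximize $f(z)$ over $z\in Z$ and $X=(X_1,\dots,X_m)\in\mathcal L_1^m$, where $X_i$ satisfies the $i$th dominance constraint and $X_i\le G_i(z)$ a.s. Its value is also $v$.

A pair $(u,\theta)$ is *admissible* if, for each $i$:

- $u_i\in\mathcal U_i$, and $\theta_i:\Omega\to[0,\infty]$ is measurable;
- $\theta_iG_i(z)\in\mathcal L_1$ for all $z\in C$, with the convention $0\cdot\infty=0$;
- $\theta_i$ is bounded if $a_i=-\infty$.

The pair is *regular* if, in addition, all $u_i$ are Lipschitz on their domains and all $\theta_i$ are bounded. For $z\in C$ and $X_i\in\mathcal X_i$ set

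$$L(z,X,u,\theta)=f(z)+\sum_{i=1}^m\mathbb E[\theta_iG_i(z)]+\sum_{i=1}^m\mathbb E[u_i(X_i)-u_i(Y_i)-\theta_iX_i].$$

Let $D(u,\theta)$ be the supremum of $L$ over these $(z,X)$. The choice $X_i=G_i(z)$ shows that

$$D(u,\theta)\ge\Phi(u)\ge v. \tag{9}$$

## 3. Optimality

We first show how to turn weights on probability levels into an admissible pair.

**Lemma 2.** *Let $\nu_i$ be nonnegative Borel measures on $T_i$, finite on compact subsets. For each full constraint assume that $a_i=0$ and that*

$$\int_{(\pi_i,\bar p_i]}p\,q_i(p)\,d\nu_i(p)<\infty\quad\text{for some }\bar p_i\in(\pi_i,1). \tag{10}$$

*Suppose that, for some $\gamma\in\mathbb R$,*

$$f(z)+\sum_{i=1}^m\int_{T_i}[F_{-2}(G_i(z);p)-\ell_i(p)]\,d\nu_i(p)\le\gamma\quad\text{for all }z\in C. \tag{11}$$

*Then there is an admissible pair with $D(u,\theta)\le\gamma$. If $\nu_i$ is finite, then $u_i$ is Lipschitz and $\theta_i$ is bounded. If $\nu_i$ is supported on $k$ points, then $u_i$ is piecewise linear with at most $k$ break points.*

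*Proof.* For a truncated constraint $\nu_i$ is finite. For a full one, $0\le\ell_i(p)\le p\,q_i(p)$. Hence $\ell_i$ is $\nu_i$-integrable in both cases.

*Step 1: construction of $\theta$.* Let $\Xi$ be the set of $\xi=(\xi_1,\dots,\xi_m)$ such that $\xi_i\in\mathcal L_\infty(T_i\times\Omega,\nu_i\otimes P)$, $0\le\xi_i\le1$, and $\mathbb E\,\xi_i(p,\cdot)=p$ for $\nu_i$-almost all $p$. The measures are $\sigma$-finite, and $\Xi$ is convex and weakly* compact. Define

$$h(z,\xi)=f(z)+\sum_{i=1}^m\int_{T_i}\big(\mathbb E[\xi_i(p,\cdot)G_i(z)]-\ell_i(p)\big)\,d\nu_i(p),\qquad z\in C.$$

This function is concave in $z$ and affine in $\xi$, with values in $(-\infty,\infty]$. It is weakly* lower semicontinuous in $\xi$. Indeed, the truncated terms are continuous. In a full term $G_i(z)\ge0$, so the integral of $\xi_iG_i(z)$ is the supremum of its restrictions to compact subsets of $T_i$, and these are continuous. By (5) and (11), $\min_{\xi\in\Xi}h(z,\xi)\le\gamma$ for every $z\in C$.

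Fix $z^1,\dots,z^k\in C$ and consider

$$S=\{y\in\mathbb R^k:\ \text{some }\xi\in\Xi\text{ satisfies }h(z^j,\xi)\le y_j\text{ for all }j\}.$$

This set is convex, closed and bounded below, and $S+\mathbb R^k_+=S$. Suppose that $(\gamma,\dots,\gamma)\notin S$. Strict separation gives weights $\lambda_j\ge0$ with sum 1 and $\inf_{y\in S}\sum_j\lambda_jy_j>\gamma$. Because $S$ is bounded below, we may perturb the weights to be positive. If $S$ is empty, take any positive weights with sum 1. Then

$$h\Big(\sum_j\lambda_jz^j,\xi\Big)\ge\sum_j\lambda_jh(z^j,\xi)>\gamma\quad\text{for all }\xi\in\Xi,$$

which is a contradiction.

The compact sets $\{\xi\in\Xi:h(z,\xi)\le\gamma\}$, $z\in C$, therefore have the finite intersection property. Choose $\xi$ in all of them and put $\theta_i=\int_{T_i}\xi_i(p,\cdot)\,d\nu_i(p)$. Then $0\le\theta_i\le\nu_i(T_i)$, and

$$f(z)+\sum_{i=1}^m\Big(\mathbb E[\theta_iG_i(z)]-\int_{T_i}\ell_i\,d\nu_i\Big)\le\gamma,\qquad z\in C. \tag{12}$$

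In particular, each $\theta_iG_i(z)$ is integrable.

*Step 2: construction of $u$.* We drop the index $i$, and put $\bar p=1$ for a truncated constraint. Define

$$k_p(t)=\begin{cases}\min(t,q(p))-q(p),&p\le\bar p,\\ \min(t,q(p)),&p>\bar p,\end{cases}\qquad u(t)=\int_Tk_p(t)\,d\nu(p).$$

For a truncated constraint, $q(p)\in[\alpha,\beta]$, and so $u\in\mathcal U$. For a full constraint, (6) gives $\mathbb E|k_p(Y)|=F_2(Y;q(p))\le p\,q(p)$ when $p\le\bar p$. When $p>\bar p$, we have $0\le k_p(t)\le t$ for $t\ge0$. By (10), $k_p(Y)$ is $\nu\otimes P$-integrable. The function $u$ is concave and nondecreasing, and it is upper semicontinuous by Fatou's lemma. Thus $u\in\mathcal U$. The assertions about finite and finitely supported $\nu$ follow from the formula for $u$.

If $q(p)$ is finite and $s\in[0,1]$, then $\min(t,q(p))-st\le(1-s)q(p)$ for all $t$. Hence, for $X\in\mathcal X$ and $\nu$-almost all $p$,

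$$\mathbb E[k_p(X)-k_p(Y)-\xi(p,\cdot)X]\le(1-p)q(p)-\mathbb E\min(Y,q(p))=-\ell(p).$$

The only other possibility is $p=1$ and $q(1)=\infty$. There $\xi(1,\cdot)=1$, and the left side equals $-\mathbb EY=-\ell(1)$.

The positive part of the expression under the expectation is $\nu\otimes P$-integrable. We may therefore integrate in $p$ and interchange the integrals, which gives

$$\mathbb E[u(X)-u(Y)-\theta X]\le-\int_T\ell\,d\nu .$$

Together with (12), this proves that $D(u,\theta)\le\gamma$. □

**Definition 1.** Let $\tilde X$ satisfy a dominance constraint, and put $\Delta(p)=F_{-2}(\tilde X;p)-\ell(p)$. We consider three conditions:

- **(S1)** $\Delta(p)>0$ for all $p\in T$.
- **(S2)** If the constraint is full, then $Y$ is bounded below (so $a=0$) and $\ell(p)=o(\Delta(p))$ as $p\downarrow\pi$.
- **(S3)** If the constraint is full, then $p\,q(p)=O(\Delta(p))$ as $p\downarrow\pi$.

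A condition holds at a feasible point $\tilde z$ if it holds for $\tilde X_i=G_i(\tilde z)$, $i=1,\dots,m$.

For a truncated constraint, (S2) and (S3) are void. By (7), (S1) is then exactly the uniform dominance condition of [6].

For a full constraint with $a=0$, both (S2) and (S3) hold if $\operatorname{ess\,inf}\tilde X=\delta>0$. Indeed, if $\pi=0$, then $q(p)\to0$, $\ell(p)\le p\,q(p)$ and $\Delta(p)\ge(\delta-q(p))p$. If $\pi>0$, then $\Delta(\pi)>0=\ell(\pi)$. In particular, all three conditions hold when $Y$ is bounded below and $\tilde X\succeq_{(2)}Y+\varepsilon$ for some $\varepsilon>0$.

**Example 1.** Let $U$ be uniform on $(0,1)$, and let the constraint be full.

- For $Y=U$ and $\tilde X=\sqrt U$, all three conditions hold, although the essential infima coincide.
- For $Y=U$ and $\tilde X=2U$, (S1) holds and (S2) fails.
- For $Y=e^{-1/U}$ and $\tilde X=Y/\sqrt U$, (S1) and (S2) hold and (S3) fails. This follows from $\ell(p)\le\sqrt p\,F_{-2}(\tilde X;p)$ and $F_{-2}(\tilde X;p)\le p^{3/2}e^{-1/p}$.

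Assume (S1) and (S2) at $\tilde z$. For $z\in C$ define

$$\psi_i(z,p)=\frac{F_{-2}(G_i(z);p)-\ell_i(p)}{\Delta_i(p)},\qquad p\in T_i.$$

For a full constraint, extend this function to the closure $\overline T_i$ by

$$\psi_i(z,\pi_i)=\liminf_{p\downarrow\pi_i}\min\{\psi_i(z,p),1\}.$$

Since $\psi_i\ge-\ell_i/\Delta_i$ on $T_i$, condition (S2) implies

$$\psi_i(z,\pi_i)\ge0\quad\text{for all }z\in C. \tag{13}$$

Each $\psi_i$ is real-valued, concave in $z$, and lower semicontinuous in $p$ on the compact interval $\overline T_i$. Also $\psi_i(\tilde z,\cdot)\equiv1$.

**Lemma 3.** *If (S1) and (S2) hold at $\tilde z$, then there are nonnegative Borel measures $\nu_i$ on $T_i$ with $\int\Delta_i\,d\nu_i<\infty$ that satisfy (11) with $\gamma=v$.*

*Proof.* In the space $\mathbb R\times\prod_i\mathcal C(\overline T_i)$ consider the convex sets

$$E=\{(r,g):\ \text{some }z\in C\text{ satisfies }r\le f(z)\text{ and }g_i\le\psi_i(z,\cdot)\text{ for all }i\},$$
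$$O=\{(r,g):\ r>v,\ g_i>0\text{ for all }i\}.$$

They are disjoint by Lemma 1, and $O$ is open. By separation and the Riesz theorem, there are $\kappa\ge0$ and finite measures $\mu_i\ge0$, not all zero, such that

$$\kappa r+\sum_i\int g_i\,d\mu_i\le\kappa v\quad\text{for all }(r,g)\in E.$$

The point $(f(\tilde z),1,\dots,1)$ belongs to $E$, so $\kappa=0$ would force all $\mu_i=0$. We may thus take $\kappa=1$.

Each $\psi_i(z,\cdot)$ is an increasing limit of continuous functions. Monotone convergence gives

$$f(z)+\sum_i\int_{\overline T_i}\psi_i(z,p)\,d\mu_i(p)\le v,\qquad z\in C.$$

By (13), the inequality survives when the atoms at the points $\pi_i$ are deleted. It remains to put $d\nu_i=d\mu_i/\Delta_i$ on $T_i$. □

These measures are finite on compact subsets of $T_i$, and (S2) makes $\ell_i$ integrable with respect to $\nu_i$.

**Theorem 1.** *Assume that (S1)–(S3) hold at a feasible point $\tilde z$. Then there is an admissible pair with $D(\hat u,\hat\theta)=\Phi(\hat u)=v$. Every optimal solution $(\hat z,\hat X)$ of the split problem satisfies*

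$$L(\hat z,\hat X,\hat u,\hat\theta)=\max_{z\in C,\ X_i\in\mathcal X_i}L(z,X,\hat u,\hat\theta), \tag{14}$$

$$\mathbb E\hat u_i(\hat X_i)=\mathbb E\hat u_i(Y_i),\qquad \hat\theta_i\,(G_i(\hat z)-\hat X_i)=0\ \text{ a.s.},\qquad i=1,\dots,m. \tag{15}$$

*Conversely, a feasible point of the split problem that satisfies (14)–(15) for some admissible pair is optimal.*

*The pair can be chosen so that $\hat u_i$ is Lipschitz and $\hat\theta_i$ is bounded whenever constraint $i$ is truncated, or is full with $P[G_i(\tilde z)=0]<\pi_i$. For a full constraint, $\hat\theta_i$ is finite a.s. if $\pi_i=0$, and integrable if $\operatorname{ess\,inf}G_i(\tilde z)>0$.*

*Proof.* Take the measures of Lemma 3. Condition (S3) and the finiteness of $\int\Delta_i\,d\nu_i$ imply (10). Lemma 2 and (9) then give the pair.

At a feasible point of the split problem, every admissible pair satisfies

$$L(z,X,u,\theta)=f(z)+\sum_i\big(\mathbb Eu_i(X_i)-\mathbb Eu_i(Y_i)\big)+\sum_i\mathbb E[\theta_i(G_i(z)-X_i)].$$

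All terms in the two sums are nonnegative. At an optimal point $f(\hat z)=v=D(\hat u,\hat\theta)$, so these terms vanish and (14)–(15) follow. Conversely, (14)–(15) give $f(\hat z)=D(\hat u,\hat\theta)\ge v$.

If constraint $i$ is truncated, or is full with $P[G_i(\tilde z)=0]<\pi_i$, then $\Delta_i$ is bounded away from zero on $T_i$. Hence $\nu_i$ is finite. The last two assertions follow from $\hat\theta_iG_i(\tilde z)\in\mathcal L_1$, because (S1) implies $G_i(\tilde z)>0$ a.s. when $\pi_i=0$. □

When all constraints are truncated, $C=Z$ and Theorem 1 is [6, Thm. 2], without its topological assumptions. For full constraints, the restriction of the utility functions to $[a,\infty)$ is essential.

**Example 2.** Maximize $-z$ over $[-1,1]$ subject to $z+2U\succeq_{(2)}U$. The solution is $z=0$, and (S1)–(S3) hold at $\tilde z=1$. A multiplier must satisfy $\mathbb Eu(2U)=\mathbb Eu(U)$, so it is constant on $(0,\infty)$. If it were finite and concave on all of $\mathbb R$, the Lagrangian would equal $-z-O(z^2)>0$ for small negative $z$.

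## 4. Duality and Decomposition

As in [6], the dual functional separates the decisions from the dominance constraints. We have $D(u,\theta)=D_0(\theta)+\sum_iD_i(u_i,\theta_i)$, where

$$D_0(\theta)=\sup_{z\in C}\Big(f(z)+\sum_i\mathbb E[\theta_iG_i(z)]\Big),\qquad D_i(u_i,\theta_i)=\sup_{X\in\mathcal X_i}\mathbb E[u_i(X)-u_i(Y_i)-\theta_iX].$$

Under (S1)–(S3), Theorem 1 shows that the minimum of $D$ over admissible pairs is attained and equals $v$. Equality of the optimal values needs neither (S3) nor unbounded multipliers.

**Theorem 2.** *If (S1) and (S2) hold at a feasible point, then*

$$\inf\{D(u,\theta):\ (u,\theta)\text{ regular}\}=v. \tag{16}$$

*Proof.* Take the measures of Lemma 3. For each full constraint, delete the part of $\nu_i$ on $(\pi_i,\pi_i+\delta)$. The remaining measures are finite. Since $F_{-2}(G_i(z);p)\ge0$ for these constraints and $z\in C$, inequality (11) holds for the remaining measures with

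$$\gamma=v+\sum_{i\text{ full}}\int_{(\pi_i,\pi_i+\delta)}\ell_i\,d\nu_i .$$

Lemma 2 supplies a regular pair with $D(u,\theta)\le\gamma$. As $\delta\downarrow0$, we have $\gamma\to v$, and (9) completes the proof. □

## 5. Finite-Dimensional Decisions

In finite dimension, the infimum in (16) is attained. The proof adapts the Helly-type reduction of semi-infinite programs in [3, 4]; atomic multipliers for dominance constraints also appear in [11]. The additional point here is the open end of $T_i$, which is handled by (13).

**Theorem 3.** *Assume that $Z$ has dimension at most $N$ and that (S1) and (S2) hold at a feasible point. Then there is a regular pair with $D(\hat u,\hat\theta)=v$ whose functions $\hat u_i$ are piecewise linear, with at most $N$ break points in total. This pair satisfies (14)–(15) at every optimal solution of the split problem.*

*Proof.* Let $\mathcal T$ be the disjoint union of the intervals $\overline T_i$ and an isolated point $*$. Let $\psi(z,\cdot)$ equal $\psi_i(z,\cdot)$ on $\overline T_i$, and put $\psi(z,*)=f(z)-v$. By Lemma 1, no $z\in C$ has $\psi(z,\cdot)>0$ on all of $\mathcal T$.

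We claim that, for some $\tau_0,\dots,\tau_N\in\mathcal T$, the system

$$\psi(z,\tau_j)>0,\qquad j=0,\dots,N, \tag{17}$$

has no solution in $C$. Suppose that every such system has a solution. By concavity, a solution can be moved slightly into $\operatorname{relint}C$. By lower semicontinuity, it then solves the systems of all nearby tuples, with a common positive margin.

Since $\mathcal T^{N+1}$ is compact, finitely many such solutions suffice for all tuples, with one margin $\varepsilon>0$. Their convex hull $R$ lies in $\operatorname{relint}C$, where each $\psi(\cdot,\tau)$ is continuous. Thus the sets $\{z\in R:\psi(z,\tau)\ge\varepsilon\}$ are compact and convex, and any $N+1$ of them intersect. By Helly's theorem they have a common point, which is a contradiction.

The inconsistent system (17) must contain the index $*$, since $\tilde z$ satisfies all the other inequalities. It remains inconsistent when the inequalities at the endpoints $\pi_i$ are removed. Indeed, if $z$ solved the rest, then by (13) the point $(1-t)z+t\tilde z$ would solve the whole system for small $t>0$.

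Hence at most $N$ inequalities $\psi_i(z,p)>0$, with $p\in T_i$, are inconsistent with $f(z)>v$ on $C$. The separation argument of Lemma 3, applied to these finitely many indices, gives (11) with $\gamma=v$ and with measures supported on at most $N$ points in total. Lemma 2 provides the pair, and (14)–(15) follow as in Theorem 1. □

## 6. Necessity of the Conditions

Fix the benchmarks, the sets $I_i$, and random variables $\tilde X_i$ that satisfy the respective constraints. Let $\mathcal P$ be the class of problems (1)–(3) with finite value in which $G_i(\tilde z)=\tilde X_i$, $i=1,\dots,m$, for some $\tilde z\in Z$.

**Theorem 4.** *Assume that the probability space is atomless.*

*(a) The following statements are equivalent:*

1. *every $\tilde X_i$ satisfies (S1) and (S2);*
2. *every problem in $\mathcal P$ with finite-dimensional $Z$ has a utility multiplier;*
3. *every problem in $\mathcal P$ satisfies (16).*

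*(b) Every problem in $\mathcal P$ has a utility multiplier if and only if every $\tilde X_i$ satisfies (S1), (S2) and (S3).*

*Both parts remain true if $\mathcal P$ is restricted to problems that have an optimal solution, continuous affine $f$ and $G_i$, and a closed set $Z$ in a separable Banach space.*

*Proof.* Sufficiency is contained in Theorems 1–3. For necessity we construct counterexamples of the restricted type. It is enough to take $m=1$. The other outcomes can be held constant at $\tilde X_j$, and by (8) they only add nonnegative constants to $\Lambda$.

Since the space is atomless, there is a uniform random variable $U$ on $(0,1)$ with $\tilde X=Q(\tilde X;U)$ a.s. (see [15]). For a full constraint put $Y'=q(U)$, which has the distribution of $Y$. By (5), every feasible $z$ satisfies

$$\mathbb E[G(z)\mathbf 1_{\{U\le p\}}]\ge\ell(p)\quad\text{for all }p\in[0,1]. \tag{18}$$

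We write $\Sigma=\{(z_0,z_1,\dots):z_n\ge0,\ \sum_nz_n\le1\}$ for the simplex in the space of summable sequences, and $e_n$ for the unit vectors. In every example below $C=Z$, the value $\tilde X$ is attained by $G$, and the origin is feasible with $f(0)=0$.

*Case 1: (S1) fails.* Then $\Delta(p^*)=0$ for some $p^*\in T$. We have $p^*>0$, because $\Delta(0)=F_2(Y;\alpha)>0$ for a truncated constraint.

Choose $c>a$ with $P[\tilde X\le c]<p^*$. This is clearly possible if $a=-\infty$. If $a=0$, it is possible because $F_{-2}(\tilde X;p)\ge\ell(p)>0$ for $p>\pi$, so that $P[\tilde X=0]\le\pi<p^*$.

We use a variant of the familiar conic example of a duality gap:

$$Z=\{(s,r,w):\ s,r\in[0,1],\ w\ge0,\ r^2\le sw\},\qquad f=r,\qquad G=\tilde X-s(\tilde X-c)_+.$$

Since $\mathbb E[(\tilde X-c)_+\mathbf 1_{\{U\le p^*\}}]>0$, inequality (18) at $p^*$ forces $s=0$. Hence $v=0$.

Every $u\in\mathcal U$ is Lipschitz on $[c,\infty)$. Therefore, by (8), $\Lambda((s,1,1/s),u)\ge1-O(s)$ as $s\downarrow0$, and $\Phi(u)\ge1$. Both 2 and 3 fail.

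*Case 2: (S1) holds and (S2) fails.* The constraint is full. If $a=-\infty$, put $R=\tilde X-Y'$ and $\rho=\Delta$. If $a=0$, put $R=Y'$ and $\rho=\ell$. In both cases

$$\mathbb E[R\mathbf 1_{\{U\le p\}}]=\rho(p)>0\ \text{ for }p\in T,\qquad R\mathbf 1_{\{U\le\pi\}}=0.$$

There are also $M>0$ and a sequence $1>p_1>p_2>\dots$ with limit $\pi$ such that $\Delta(p_n)\le M\rho(p_n)$.

To refute 3, take $Z=\Sigma$ and

$$f(z)=\sum_{n\ge1}z_n-Mz_0,\qquad G(z)=Y'+z_0(\tilde X-Y')-\sum_{n\ge1}z_nR\mathbf 1_{\{U\le p_n\}}.$$

For feasible $z$, inequality (18) at $p_k$ gives $0\le\big(Mz_0-\sum_{n=1}^kz_n\big)\rho(p_k)$. Letting $k\to\infty$, we get $f(z)\le0$, so $v=0$. On the other hand, $G(e_n)\to Y'$ in $\mathcal L_1$. For Lipschitz $u$ it follows that $\Lambda(e_n,u)\to1$. By (9), $D\ge1$ at every regular pair.

To refute 2, choose a decreasing sequence with $0<\varepsilon_n\le\rho(p_n)/n$. Let $g$ equal $0$ on $(0,\pi]$, $\varepsilon_n$ on $(p_{n+1},p_n]$, and $\varepsilon_1$ on $(p_1,1)$. Put $V=Y'+g(U)$ and

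$$Z=\{(s,t):s,t\ge0,\ s+t\le1\},\qquad f=s-Mt,\qquad G=(1-t)V+t\tilde X-sR.$$

For feasible $(s,t)$, inequality (18) at $p_n$ gives $0\le(1/n+Mt-s)\rho(p_n)$. Hence $v=0$.

Suppose that $u$ is a utility multiplier. From $\Lambda((0,0),u)\le0$ and $V\ge Y'$ we obtain $u(V)=u(Y')$ a.s. Since $V>Y'$ on $\{U>\pi\}$, concavity and monotonicity make $u$ constant on $(b,\infty)$, where $b=\lim_{p\downarrow\pi}q(p)$.

If $b=a$, then $u$ is constant on its domain, by upper semicontinuity. Thus $\Lambda((1,0),u)=1>v$.

Otherwise $b>a=0$ and $R=Y'$. On $\{U\le\pi\}$ we have $Y'=0$. On $\{U>\pi\}$ we have $V>b$, and $V-sY'\ge b/2$ for $s\le1/2$. The function $u$ is Lipschitz on $[b/2,\infty)$ and constant on $(b,\infty)$. Dominated convergence therefore gives

$$\Lambda((s,0),u)=s+\mathbb E[u(V-sY')-u(V)]=s-o(s)>v$$

for small $s>0$. In either case we have a contradiction, and (a) is proved.

*Case 3: (S1) and (S2) hold and (S3) fails.* The constraint is full and $a=0$. By (6) and (S2), the ratio $F_2(Y;q(p))/\Delta(p)$ is unbounded as $p\downarrow\pi$. Since $q$ is left-continuous, we can choose $1>p_1>p_1'>p_2>p_2'>\dots$ with limit $\pi$ such that

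$$F_2(Y;r_n)\ge2^n\Delta(p_n),\qquad\text{where }r_n=q(p_n')>0.$$

Define

$$\lambda_n=\frac{2^{-n}}{\Delta(p_n)},\qquad w_n=\sum_{k=1}^n\lambda_k,\qquad B_n=Y'\mathbf 1_{\{p_n'<U\le p_n\}}.$$

By (S2), $w_n\mathbb EB_n\le\sum_k\lambda_k\ell(p_k)<\infty$, uniformly in $n$. Take $Z=\Sigma$ and

$$f(z)=-z_0+\sum_{n\ge1}z_nw_n\mathbb EB_n,\qquad G(z)=Y'+z_0(\tilde X-Y')-\sum_{n\ge1}z_nB_n.$$

For feasible $z$, inequality (18) at $p_k$ reads $\sum_{n\ge k}z_n\mathbb EB_n\le z_0\Delta(p_k)$. Multiplying by $\lambda_k$ and summing over $k$ gives $f(z)\le0$. Hence $v=0$.

Suppose that $u$ is a utility multiplier, and let $s\in(0,1)$. Since $Y'\ge r_n$ wherever $B_n\ne0$, concavity yields

$$0\ge\Lambda(se_n,u)\ge s\big[w_n-u'_+((1-s)r_n)\big]\mathbb EB_n .$$

Thus $u'_+(t)\ge w_n$ for $0<t<r_n$. The sequence $r_n$ is nonincreasing, so $u'_+(t)\ge\sum_k\lambda_k\mathbf 1_{\{t<r_k\}}$ for all $t>0$. Integrating, we obtain

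$$\mathbb E\big[u(r_1)-u(\min(Y,r_1))\big]\ge\sum_k\lambda_kF_2(Y;r_k)=\infty .$$

This contradicts $u(Y)\in\mathcal L_1$ and proves (b). □

In Case 3, Lemma 3 still provides a multiplier for the Lorenz inequalities, that is, a rank dependent multiplier of the kind studied in [7]. For full constraints, the two kinds of multipliers therefore exist under different conditions. The third pair in Example 1 separates them.

## 7. Vector Outcomes

We finally replace separate constraints by one joint constraint. Let $\mathcal V$ be the set of Lipschitz, concave, nondecreasing functions on $\mathbb R^d$. For $X,Y\in\mathcal L_1^d$, write $X\succeq Y$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in\mathcal V$. For $G:Z\to\mathcal L_1^d$ with concave components, consider

$$v=\sup\{f(z):\ G(z)\succeq Y,\ z\in Z\}. \tag{19}$$

Multivariate dominance constraints are studied in [1, 8, 16]. The next theorem treats (19) without relaxing the order and without upper bounds on the outcomes. Its proof uses compactness of normalized concave functions, a device familiar from martingale transport [2]. We make no claim that its Slater condition is the weakest possible. Let $e=(1,\dots,1)$.

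**Theorem 5.** *Assume that $v$ is finite, that $Y$ is bounded below, and that $G(\tilde z)\succeq Y+\varepsilon e$ for some $\tilde z\in Z$ and $\varepsilon>0$. Then there is a concave, nondecreasing, upper semicontinuous function $\hat u:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ with $\hat u(Y)\in\mathcal L_1$ such that*

$$\sup_{z\in Z}\big\{f(z)+\mathbb E\hat u(G(z))-\mathbb E\hat u(Y)\big\}=v. \tag{20}$$

*A feasible point $\hat z$ is optimal if and only if it attains this supremum and $\mathbb E\hat u(G(\hat z))=\mathbb E\hat u(Y)$.*

*Proof.* We may assume that $Y\ge0$. Let $K$ be the closure of $\operatorname{conv}(\operatorname{supp}Y)+\mathbb R^d_+$. Its interior is $K^\circ=\bigcup_{\delta>0}(K+\delta e)$. Let $Z^\circ$ be the set of $z\in Z$ for which $G(z)\in K+\delta e$ a.s. for some $\delta>0$. The test function $-\operatorname{dist}(\cdot,K+\varepsilon e)\in\mathcal V$ shows that $\tilde z\in Z^\circ$. Put $B=v+1-f(\tilde z)$ and

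$$\mathcal W=\{u\in\mathcal V:\ \mathbb Eu(Y)=0,\ \mathbb Eu(Y+\varepsilon e)\le B\}.$$

*Step 1: compactness.* For $u\in\mathcal W$, the function $t\mapsto\mathbb Eu(Y+te)$ is concave and nondecreasing. Hence

$$u(x)\le\mathbb Eu(Y+\|x\|_\infty e)\le B(1+\|x\|_\infty/\varepsilon). \tag{21}$$

It follows that $\mathbb E[u(Y)_-]=\mathbb E[u(Y)_+]\le B_1$, with $B_1$ independent of $u$. For $y\in\operatorname{supp}Y$ and $\delta>0$, monotonicity gives

$$u(y+\delta e)\ge-B_1/P[Y\le y+\delta e].$$

Every point of $K^\circ$ is componentwise at least a convex combination of such points $y+\delta e$. Thus $\mathcal W$ is pointwise bounded on $K^\circ$.

A pointwise bounded sequence of concave functions on an open convex set has a locally uniformly convergent subsequence [18, Thm. 10.9]. The closure $\overline{\mathcal W}$ of $\mathcal W$, for the metric of locally uniform convergence on $K^\circ$, is therefore compact.

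*Step 2: continuity.* Fix $\delta>0$. By Dickson's lemma, every subset of $\mathbb N^d$ has finitely many minimal elements. Let $x^1,\dots,x^k$ be the minimal points of $K\cap\frac\delta2\mathbb N^d$. Rounding up to this grid shows that each point of $K+\delta e$ is componentwise at least one of the points $x^j+\frac\delta2e\in K^\circ$.

Hence $\overline{\mathcal W}$ is uniformly bounded below on $K+\delta e$. By (21) and dominated convergence, $u\mapsto\mathbb Eu(G(z))$ is continuous on $\overline{\mathcal W}$ for each $z\in Z^\circ$.

*Step 3: a common multiplier on $Z^\circ$.* Take $z^1=\tilde z$ and $z^2,\dots,z^n\in Z^\circ$. For $\lambda$ in the unit simplex and $u\in\mathcal V$ with $\mathbb Eu(Y)=0$, put

$$h(\lambda,u)=\sum_j\lambda_jf(z^j)+\mathbb Eu\Big(\sum_j\lambda_jG(z^j)\Big).$$

If $\sum_j\lambda_jG(z^j)\succeq Y$, then $\sum_j\lambda_jz^j$ is feasible and $h(\lambda,0)\le v$. Otherwise $\inf_uh(\lambda,u)=-\infty$.

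The function $h$ is continuous and concave in $\lambda$ on a compact convex set, and affine in $u$. Fan's minimax theorem [13] therefore gives $\inf_u\max_\lambda h=\max_\lambda\inf_uh\le v$. For each $\sigma\in(0,1]$ we obtain a function $u$ with

$$f(z^j)+\mathbb Eu(G(z^j))\le v+\sigma,\qquad j=1,\dots,n.$$

The inequality for $j=1$ shows that $u\in\mathcal W$. By Steps 1 and 2 and the finite intersection property, some $u\in\overline{\mathcal W}$ satisfies $f(z)+\mathbb Eu(G(z))\le v$ for all $z\in Z^\circ$.

*Step 4: extension.* Define $\hat u(x)=\lim_{\delta\downarrow0}u(x+\delta e)$ on $K$, and $\hat u=-\infty$ elsewhere. This is the upper semicontinuous closure of $u$. It is concave and nondecreasing, and it satisfies the bound in (21).

Choose $u_n\in\mathcal W$ converging to $u$. By monotonicity, $\limsup_nu_n\le\hat u$ on $K$. Fatou's lemma and (21) give $0\le\mathbb E\hat u(Y)<\infty$. Hence the concave function in braces in (20) is at most $v$ on $Z^\circ$, and it is finite at $\tilde z$.

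If $G(z)\in K$ a.s., then $(1-t)z+t\tilde z\in Z^\circ$ for $t\in(0,1]$. Concavity extends the bound to $z$ as $t\downarrow0$. At all other points of $Z$ the function equals $-\infty$.

Finally, approximation of $\hat u$ from above by functions in $\mathcal V$, as in (8), gives $\mathbb E\hat u(G(z))\ge\mathbb E\hat u(Y)$ for feasible $z$. This proves (20) and the last assertion. □

The lower bound on $Y$ cannot be omitted from Theorem 5. This follows from Theorem 4 with $d=1$ and $\tilde X=Y+\varepsilon$.
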